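# Sharp Limits of Nonparametric Identifiability at Parametric Item Response Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fit of a parametric item response model is often judged by comparing its response functions with nonparametric ones. Such a comparison is meaningful only at scales that the manifest distribution determines. He (2024) proved asymptotic identifiability in a class containing the standard parametric models, and left open how large the remaining ambiguity is. For every logistic test with $n$ items and bounded parameters, we construct a model in that class that has exactly the same manifest distribution and differs by order $1/(n\log\log n)$. For typical item parameters we prove a matching upper bound, with no smoothness required of the competing monotone model. For the normal ogive model the rate is $n^{-1}(\log n)^{-1/2+o(1)}$. In neither family is item information asymptotically identifiable. These barriers are not forced by the test length: other tests in the same class are identified to within $e^{-cn}$, and the order of this exponent is optimal.

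## 1 Introduction

In item response theory, the probability of a correct answer is an increasing function of a latent trait, called the item response function (IRF). Operational tests usually take it to be a logistic or normal ogive curve. Nonparametric methods drop this restriction (Mokken and Lewis, 1982; Ramsay, 1991). One of their main uses is to check a parametric model by measuring the distance between the two fitted curves (Douglas and Cohen, 2001; Lee et al., 2009).

With a uniformly distributed trait and locally independent responses $Y_1,\dots,Y_n$, the IRFs $P_1,\dots,P_n$ enter the manifest distribution only through

$$\Pr(Y_j=1\text{ for all }j\in S)=\int_0^1\prod_{j\in S}P_j(\theta)\,d\theta,\qquad S\subseteq\{1,\dots,n\}.\tag{1}$$

Different IRFs can give the same integrals. Douglas (2001) showed that their difference vanishes as $n\to\infty$ and bounded its rate. He (2024) extended the convergence to a class that contains the logistic and normal ogive models. Both proofs condition on the rest score, which locates the trait to within $n^{-\eta}$ for $\eta<1/2$.

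He's work was motivated by the possibility that a nonparametric model reproduces the manifest distribution of a two-parameter logistic test, so that an apparent misfit reflects only non-identifiability. This raises a question about each particular test: how far from its curves can such a model be?

Existing rates do not answer this question. For identical items, (1) is a moment problem of order $n$ with resolution $1/n$ (Tian et al., 2017; Vinayak et al., 2019). Lee and Kennedy (2026) treat smooth mixing densities in that setting. The Rasch model has a similar structure (Lindsay et al., 1991). With unequal discriminations, however, (1) generally contains $2^n$ independent constraints, and one might expect far better identification. Indeed, when both models share a known link and only the trait distribution is free, Cui and Xu (2026) bound the ambiguity of the item parameters by $C\exp\{-c(\log n)^2\}$. They also show that exact identifiability fails, using perturbations of unspecified small size.

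We show that the answer for nonparametric IRFs is very different.

- Every logistic test with bounded parameters has an exactly equivalent model at distance of order $1/(n\log\log n)$. For typical parameters this is the largest possible order.
- For typical normal ogive tests, the largest distance lies between $c/(n\sqrt{\log n})$ and $C\log\log n/(n\sqrt{\log n})$.
- Some tests in He's class are identified to exponential accuracy.

Thus the rate depends on the test, and the exponentially many constraints of the standard families improve on $1/n$ only by logarithmic factors.

Several ideas in the proofs come from other fields. The nested oscillations in Lemma 3 adapt lamination from the calculus of variations (Müller, 1999). Lemma 5 uses band-limited smoothing in the manner of Esseen (1945). The logarithmic gain in Lemma 7 is that of Markov's inequality for the weight $e^{-|x|}$ (Nevai and Totik, 1986). Theorem 3 uses the tree codes of Schulman (1996) and the standard device of shifting dyadic grids by thirds.

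Section 2 gives the conditions and examples. Section 3 states and proves the three theorems, and Section 4 discusses them. The appendix contains the lemmas and the remaining proofs.

## 2 Set-up

For each $n$ we consider a model $P=(P_1,\dots,P_n)$. Tests of different lengths need not share items, and we suppress $n$ in the notation. A polynomial $T$ in $n$ variables is *multilinear* if it has degree at most one in each variable. By (1), two models have the same manifest distribution exactly when

$$\int_0^1T(P(\theta))\,d\theta=\int_0^1T(P^*(\theta))\,d\theta\quad\text{for every real multilinear }T.\tag{2}$$

We write $T(\theta)$ and $T^*(\theta)$ for the two integrands. Products of multilinear polynomials in disjoint sets of items are multilinear.

Let $\kappa_j$ and $\gamma_j$ be the limits of $P_j$ at $0$ and $1$. A *competitor* of $P$ is a vector $P^*$ of nondecreasing functions that satisfies (2) and $\kappa_j\le P_j^*\le\gamma_j$. The last requirement is vacuous when there is no guessing or slipping. For a nondegenerate interval $I\subseteq(0,1)$, define the identification radius

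$$\operatorname{rad}(P,I)=\sup_{\text{competitors }P^*}\ \max_j\ \sup_{\theta\in I}|P_j^*(\theta)-P_j(\theta)|.$$

Statements are for sufficiently large $n$. Positive constants $c,C$ do not depend on $n$, the item or the competitor. They may depend on the constants in the conditions and on the compact set of $\theta$ values considered. We write $x\asymp y$ if $cy\le x\le Cy$, and call a quantity *negligible* if it is $O(\exp(-n^c))$. The $C^1$ norm of a function is the larger of its supremum norm and that of its derivative.

### 2.1 Conditions

**Condition 1.** The trait $\Theta$ is uniform on $(0,1)$, the responses are independent given $\Theta$, and the IRFs are nondecreasing.

**Condition 2.** The IRFs are continuously differentiable. On each compact subinterval of $(0,1)$, $P_j'\asymp1$ uniformly in $(n,j)$.

**Condition 3.** The IRFs approach their limits $\kappa_j$ and $\gamma_j$ uniformly in $(n,j)$.

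Conditions 1–3 describe the class of He (2024). Our lower bounds use competitors inside this class. Our upper bounds hold for all competitors, including discontinuous ones.

### 2.2 Examples

Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put $\lambda=\Phi^{-1}(\theta)$. For $\zeta=(a,b)$ let $Q_\zeta=F(a(\lambda-b))$, regarded as a function of $\lambda$ or of $\theta$. Consider

$$P_j=c_j+(d_j-c_j)\,Q_{(a_j,b_j)},\qquad 0\le c_j<d_j\le1.\tag{3}$$

**Example 1. Logistic models.** The link $F(x)=1/(1+e^{-x})$ gives the one- to four-parameter logistic models. Here we set $L_n=\tilde L_n=\log\log n$.

**Example 2. Normal ogive models.** For $F=\Phi$ we set $L_n=\sqrt{\log n}$ and $\tilde L_n=\sqrt{\log n}/\log\log n$.

**Condition 4.** There is $C_0$ such that $a_j\in[1/C_0,C_0]$, $|b_j|\le C_0$ and $d_j-c_j\ge1/C_0$ for all $(n,j)$.

**Condition 5.** There are a closed axis-parallel square $\Omega\subset(0,\infty)\times\mathbb R$ and $c_0>0$ such that every open axis-parallel subsquare of side $n^{-1/3}$ contains $(a_j,b_j)$ for at least $c_0n^{1/3}$ items.

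Condition 4 implies Conditions 2 and 3, as in He (2024, Propositions 1 and 2). Condition 5 is needed only for the upper bound, and it holds for typical tests.

**Proposition 1.** *If the pairs $(a_j,b_j)$ are independent draws from a density that is bounded away from zero on $\Omega$, then almost surely Condition 5 holds for all large $n$.*

The next proposition records what a count of dimensions gives.

**Proposition 2.** *Under Conditions 1–3, $\operatorname{rad}(P,I)\ge c2^{-n}$. For logistic tests that satisfy Condition 4 and have a common discrimination, $\operatorname{rad}(P,I)\ge c/n$.*

The maps $p_j\mapsto(p_j-c_j)/(d_j-c_j)$ preserve multilinearity. Under Condition 4 they change distances by bounded factors. In proofs about (3) we therefore take $c_j=0$ and $d_j=1$.

## 3 Results

The first theorem constructs an exactly equivalent model for every test in the two examples.

**Theorem 1.** *Let $P$ be a logistic or normal ogive test satisfying Condition 4. Fix $\theta_0\in(0,1)$ and $A\ge2$. There is $c>0$ such that, for all large $n$ and every item $i$, some continuously differentiable competitor $P^*$ satisfies*

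$$P_i^*(\theta_0)-P_i(\theta_0)\ge\frac{c}{nL_n},\qquad (P_i^*)'(\theta_0)-P_i'(\theta_0)\ge c,\qquad\max_{j\ne i}\|P_j^*-P_j\|_{C^1}\le n^{-A}.$$

*It has the same limits as $P$ at $0$ and $1$, and $\frac12P_j'\le(P_j^*)'\le2P_j'$ for all $j$. In particular, it satisfies Conditions 1–3.*

*Proof.* We add an oscillation to item $i$, and then cancel its effect on (2) by a much smaller change in all items.

Put $q=1/(34n)$. Define the *cost* of a linear functional $\mathcal L$ on multilinear polynomials by

$$\|\mathcal L\|=\inf\Big\{\sum_r|\eta_r|^q:\ \mathcal L(T)=\sum_r\eta_r\,\partial_{j_r}T(p_r)\text{ for all }T,\ \ \eta_r\in\mathbb R,\ p_r\in[-1,1]^n\Big\},\tag{4}$$

where the sums are countable. The cost is countably subadditive. Lemma 3 shows that a functional of polynomially small cost can be cancelled exactly.

**Step 1: the oscillation.** Write $Q_j=Q_{(a_j,b_j)}$ and $\lambda_0=\Phi^{-1}(\theta_0)$.

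In the logistic case, put $y=\log n$. The poles of $Q_j$ in the upper half-plane are $z_{jm}=b_j+\mathrm i\pi(2m+1)/a_j$ for $m\ge0$. Define

$$B_j(z)=\prod_{m:\ \operatorname{Im}z_{jm}\le y+2}\frac{z-z_{jm}}{z-\bar z_{jm}},\qquad B=\prod_{j\ne i}B_j .$$

In the upper half-plane each factor has modulus at most $\min(1,C|z-z_{jm}|)$. Also $|Q_j(z)|\le C(1+1/d)$, where $d$ is the distance from $z$ to the nearest pole. Hence $B_j$ and $B_jQ_j$ are analytic and bounded by $C$ on the strip $0\le\operatorname{Im}z\le y+1$. On the real line $|B|=1$, and

$$0\le(\arg B)'\le\sum_{j,m}\frac{2}{\operatorname{Im}z_{jm}}\le Cn\log y=CnL_n.\tag{5}$$

In the normal ogive case, put $y=\sqrt{\log n}$ and $B_j=B=1$. Since $|\Phi(x+\mathrm it)|\le1+|t|e^{t^2/2}$, we have $|Q_j|\le n^C$ on the same strip.

Let $\omega=KnL_n$, where the constant $K\ge1$ is chosen below, and set

$$u(\lambda)=\frac{\varepsilon}{\omega}\,e^{-C_0^2(\lambda-\lambda_0)^2}\operatorname{Re}\big\{e^{\mathrm i\vartheta+\mathrm i\omega\lambda}B(\lambda)\big\}.$$

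Choose $\vartheta$ so that the term in braces equals $e^{-\mathrm i\pi/4}$ at $\lambda_0$. By (5), the derivative of its argument lies in $[\omega,C\omega]$. Therefore

$$u(\lambda_0)=\frac{\varepsilon}{\sqrt2\,\omega},\qquad u'(\lambda_0)\ge\frac{\varepsilon}{\sqrt2},\qquad |u'|\le\tfrac14Q_i'\ \text{ on }\mathbb R.\tag{6}$$

The last inequality holds for a small constant $\varepsilon$, because $(1+|\lambda-\lambda_0|)e^{-C_0^2(\lambda-\lambda_0)^2}\le CQ_i'(\lambda)$. Let $\tilde P$ be $P$ with $u$ added to item $i$.

**Step 2: its cost.** Since $T$ is affine in $p_i$, the change in (2) is

$$\mathcal L(T)=\int_{\mathbb R}u\,\partial_iT(Q)\,\phi\,d\lambda=\operatorname{Re}\int_{\mathbb R}G(z)\,B(z)\,\partial_iT(Q(z))\,dz,$$

where $G(z)=(\varepsilon/\omega)\exp\{\mathrm i\vartheta+\mathrm i\omega z-C_0^2(z-\lambda_0)^2\}\phi(z)$. The product $B\,\partial_iT(Q)$ is a polynomial in the functions $B_j$ and $B_jQ_j$. We may therefore move the contour to $\operatorname{Im}z=y$, where

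$$|G(x+\mathrm iy)|\le C\exp(-\omega y+Cy^2-x^2/2).$$

Cut this line into segments of length $1/4$. Apply Lemma 1 to each, with $f_j=B_j$, $g_j=B_jQ_j$, $\rho=1$, $R=n^C$ and $D=0$. Since $\omega y\ge Kn\log n$ and $qy^2=o(1)$,

$$\|\mathcal L\|\le n^{C}e^{-q\omega y}\sum_{m\in\mathbb Z}e^{-cqm^2}\le n^{C_1-K/34},$$

where $C_1$ does not depend on $K$. Choose $K$ so that $\|\mathcal L\|<n^{-A}/4$.

**Step 3: exact correction.** Let $\rho=n^{-A}$ and $J=(1/2,1/2+\rho)$. We have $\rho n\log n\to0$, so each $\tilde P_j$ is analytic and bounded by $2$ within complex distance $2\rho$ of $J$. Lemma 3, applied to $-\mathcal L$, gives $v$ vanishing outside $J$ such that $\max_j\|v_j\|_{C^1}\le\rho$ and $P^*=\tilde P+v$ satisfies (2). The remaining claims follow from (6), from $\rho=o(1/\omega)$, and from $P_j'\ge c$ on $J$. ∎

**Remark 1.** The small changes in the other items are essential to this construction. Consider a logistic test whose discriminations have distinct subset sums. If only item $i$ is changed, by a continuous $u\not\equiv0$, then (2) makes $u$ orthogonal, with a positive weight, to $2^{n-1}$ distinct exponentials in $\lambda$. These form a Chebyshev system, so $u$ must change sign at least $2^{n-1}$ times.

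The second theorem shows that the iterated logarithm is the true order.

**Theorem 2.** *Assume Conditions 4 and 5, and let $I\subset(0,1)$ be a compact interval. Then $\operatorname{rad}(P,I)\le C/(n\tilde L_n)$. Together with Theorem 1, this gives*

$$\operatorname{rad}(P,I)\asymp\frac1{n\log\log n}\quad\text{for logistic tests,}$$

$$\frac{c}{n\sqrt{\log n}}\le\operatorname{rad}(P,I)\le\frac{C\log\log n}{n\sqrt{\log n}}\quad\text{for normal ogive tests.}$$

By Proposition 2, Condition 5 cannot be omitted.

*Proof.* Fix a competitor and an item $i$. Shrink $\Omega$ so that its discriminations differ by a factor of at most $1.001$. Tile it, up to a boundary strip, by squares of side $n^{-1/3}$. Omitting item $i$, divide the items of each tile as evenly as possible among three *pools*.

Group the tiles into disjoint $2\times2$ arrays, and let $\Gamma$ be the grid of their centers. Take one item from each of the four open tiles around $\zeta\in\Gamma$. Then $\zeta$ is a convex combination of their parameters. We call the same combination of the four variables $p_j$ a *composite of type $\zeta$*. Each pool supplies $\asymp n^{1/3}$ disjoint composites of each of the $\asymp n^{2/3}$ types.

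By Taylor's theorem in $(a,b)$, a composite evaluated at $P$ is within $Cn^{-2/3}$ of $Q_\zeta$, uniformly on $(0,1)$ and in $C^1$ on compact intervals. By Lemma 4, under both models,

$$|\text{composite of type }\zeta-Q_\zeta|\le2n^{-0.45}\quad\text{on }(0,1).\tag{7}$$

We compare the models through statistics that increase steeply near a point $\theta_0$. For an array $(Z_{gb})$ with groups indexed by $g$ and group means $\bar Z_g$, put

$$S=\sum_{g,b}Z_{gb},\qquad V=\sum_{g,b}(Z_{gb}-\bar Z_g)^2.\tag{8}$$

Let $w=n^{-0.1}$ and $U=[\theta_0-2w,\theta_0+2w]$. A *gauge of resolution* $h\in[n^{-2},n^{-1/2}]$ has two parts. The first is a fixed convex combination $X$ of items in the pools. The second is, for each $\theta_0$, a number $\Lambda\asymp1/h$ and an array of multilinear polynomials $Z_{gb}$ in disjoint sets of items from pools 2 and 3, with a common group size $m\ge n^{1/4}$. With $s=S(\theta_0)$ and $x_0=X(\theta_0)$, we require the following, uniformly for $\theta_0$ in compact sets.

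- **(G1)** Under both models, $|Z_{gb}|\le2$ and $V\le n^{1/2}$ on $(0,1)$, and $V=o(1)$ on $U$.
- **(G2)** $S'(\theta)=(1+o(1))\Lambda X'(\theta)$ on $U$.
- **(G3)** $|S^*-s-\Lambda(X^*-x_0)|\le1+\frac12\Lambda|X^*-x_0|$ on $U\setminus N$, for a set $N$ with $\int_N(1+|\theta-\theta_0|/h)\,d\theta=o(h)$.

By Lemma 6, a gauge of resolution $h$ yields $|P_i^*-P_i|\le Ch$ on compact intervals.

**Step 1: a linear gauge.** Let $n^{-0.9}\le h\le n^{-1/2}$. Take equally many composites of each type from pool 2, $M\asymp n$ in all, and group them by type. Let $X$ be their average, and let the $Z_{gb}$ be the composites divided by $Mh$. Then $S=X/h$, so (G2) and (G3) hold with $\Lambda=1/h$ and $N$ empty. By (7), $V\le Cn(nh)^{-2}n^{-0.9}=o(1)$ under both models, and (G1) follows. Taking $h=n^{-0.9}$ and letting $i$ vary gives

$$\max_j|P_j^*-P_j|\le Cn^{-0.9}\quad\text{on compact intervals.}\tag{9}$$

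**Step 2: a steeper gauge.** Lemma 7 provides polynomials $Z_\zeta$, for $\zeta\in\Gamma_0$, that use $\asymp k$ composites and have slope $\asymp k\tilde L_n$ at $\theta_0$. Each type occurs in $O(k)$ of their arguments altogether. Pool 3 therefore supplies $m\asymp n^{1/3}/k$ copies of every $Z_\zeta$, all on disjoint items. Group the copies by $\zeta$.

Let $X$ be the average of pool 3 and put $\Lambda=S'(\theta_0)/X'(\theta_0)$. Replacing the exact curves by composites changes the slope of each copy by $O(n^{0.03-2/3})$. Hence $\Lambda\asymp n\tilde L_n$, and we set $h=1/(n\tilde L_n)$.

By (7) and Lemma 7, under both models $|Z_{gb}|\le2$ and $V\le Cn^{1.06-0.9}$ on $(0,1)$. By (9), $V\le Cn^{1.06-4/3}$ on $U$. This proves (G1). On $U$ we have $|S''|\le Cn^{1.03}$, and $wn^{1.03}=o(n)$. This proves (G2).

**Step 3: verification of (G3).** Put $h_1=n^{-0.8}$ and $U_1=[\theta_0-h_1,\theta_0+h_1]$. On $U$, (9) gives

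$$|S^*-S|+\Lambda|X^*-X|\le Cn^{0.13}.$$

On $U\setminus U_1$ we have $\Lambda|X-x_0|\ge cn^{0.2}$. There the inequality in (G3) follows from (G2).

Let $p^0=P(\theta_0)$, and let $\Delta(p)=\sum_j\delta_j(p_j-p_j^0)$ be the linear part of $S-\Lambda X$ at $p^0$. Then $|\delta_j|\le2n^{0.03}$. On $U_1$, Taylor's theorem and (9) give

$$S^*-s-\Lambda(X^*-x_0)=\Delta^*+O(n^{1.03}h_1^2)=\Delta^*+o(1).$$

We may therefore take $N=\{\theta\in U_1:|\Delta^*|>1/2\}$, provided that this set is small enough.

Let $K$ be the kernel that Lemma 6 attaches to the linear gauge of resolution $h_1$. It uses only pools 1 and 2. By (9), under both models it is at least $c$ on $U_1$, lies between $0$ and $C(1+|\theta-\theta_0|/h_1)^{-6}$ on $U$, and is negligible elsewhere. Since $\Delta$ uses only pool 3, the polynomial

$$\Big\{\Delta^2-\sum_j\delta_j^2(p_j-p_j^0)^2\Big\}K$$

is multilinear. By the choice of $\Lambda$, the function $\Delta(\theta)$ and its derivative vanish at $\theta_0$, so $|\Delta(\theta)|\le Cn^{1.03}(\theta-\theta_0)^2$ on $U$. By (9), $|P_j^*-p_j^0|\le C(h_1+|\theta-\theta_0|)$ on $U$. Applying (2) gives

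$$\int_{U_1}(\Delta^*)^2\,d\theta\le Cn^{2.06}h_1^5+Cn^{1.06}h_1^3\le Cn^{-1.34}.$$

Thus $|N|\le Cn^{-1.34}$, and the integral in (G3) is at most $Cn^{-2.14}/h=o(h)$. Lemma 6 completes the proof. ∎

The last theorem shows that Conditions 1–3 alone impose no polynomial barrier.

**Theorem 3.** *There are tests satisfying Conditions 1–3, with $1/4\le P_j'\le3/4$ on $(0,1)$, for which $\operatorname{rad}(P,(0,1))\le e^{-cn}$.*

By Proposition 2, the order of the exponent cannot be improved.

*Proof.* We use the existence theorem for tree codes (Schulman, 1996). There is a finite alphabet $\Sigma$ such that the non-root vertices of a binary tree of any depth can be labeled with the following property. If two vertices of equal depth have their last common ancestor $r$ levels above them, then their paths from that ancestor carry different labels on at least $3r/4$ levels.

**Step 1: the test.** Take $[0,2)$ as the root, and its half-open dyadic subintervals of length $2^{-l}$ as the vertices of level $l\ge0$. Fix a smooth $\chi$ with values in $[0,1]$, compactly supported in $(0,1)$ and equal to $1$ on $[1/6,5/6]$. For $a\in\Sigma$ and $\sigma\in\{0,1/3,2/3\}$, define

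$$f_{la\sigma}(\theta)=\chi\big(2^l(\theta+\sigma)\bmod1\big)\,\mathbf 1\{\text{the level-}l\text{ interval containing }\theta+\sigma\text{ has label }a\}.$$

A *plain* item has IRF $1/4+\theta/2$. A *coded* item has IRF $1/4+\theta/2+\varepsilon2^{-l}f_{la\sigma}$. The constant $\varepsilon\le1/4$ is small enough for the slopes to lie in $[1/4,3/4]$.

For each $(l,a,\sigma)$ with $l\le l_{\max}$, include $m$ pairs consisting of a coded and a plain item. The constant $m$ is chosen below, and $l_{\max}\asymp n$ is the largest value for which the pairs use at most $n/2$ items. The remaining items are plain, and we call them reference items.

For $L\le l_{\max}$ put $h=2^{-L}$, and let $\mathbf f$ be the vector of all $f_{la\sigma}$ with $l\le L$. We claim that, for $\theta,\theta'\in[0,1]$ and integers $r\ge0$,

$$\|\mathbf f(\theta)-\mathbf f(\theta')\|_2^2\ \begin{cases}\le C&\text{if }|\theta-\theta'|\le h,\\ \ge(r-3)/4&\text{if }2^rh\le|\theta-\theta'|<2^{r+1}h.\end{cases}\tag{10}$$

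The first bound follows from $|f_{la\sigma}'|\le C2^l$. For the second, note that at each level the cell boundaries of different shifts are at least a third of a cell apart. So at most one shift separates $\theta$ from $\theta'$ at level $L-r-3$, if that level exists. For two of the shifts, the paths are therefore distinct on the last $r$ levels and on at most $r+3$ levels in all. Their labels agree on at most $(r+3)/4$ of the last $r$ levels.

At each level, the factor $\chi$ equals $1$ at $\theta$ for at least one of these two shifts. One of them thus has this property on at least $r/2$ of the last $r$ levels. Hence at least $r/2-(r+3)/4$ coordinates of $\mathbf f$ differ by $1$, proving (10).

**Step 2: decoding the trait.** Fix a competitor and a constant integer $r_0$. Suppose that all IRF differences are at most $\delta=2^{-l}$, which is true for $l=0$. We show that they are at most $\delta/2$, provided $L=l+r_0\le l_{\max}$. The theorem then follows by induction. The constants $C$ below do not depend on $r_0$ or $m$.

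Fix an item $i$, and set aside that item and its partner, if it has one. For a pair at level $l'\le L$, let

$$z=(p_{\rm coded}-p_{\rm plain})/(\varepsilon2^{-l'}).$$

Under $P$ this equals $f_{l'a\sigma}$. Under both models $|z|\le M:=1+2^{r_0+1}/\varepsilon$. We can therefore attach to the pairs artificial binary responses $Y$, independent given $\Theta$, with success probabilities $(1+z/M)/2$. The conditional probability of any event about these responses is multilinear in the paired items.

Average $M(2Y-1)$ over the copies of each pair to obtain a vector $\hat{\mathbf f}$. Choose $m$ with $M^2/(m-1)\le10^{-4}$. Let $\hat\theta$ minimize $\|\hat{\mathbf f}-\mathbf f(x)\|_2$ over $x\in h\mathbb Z\cap[0,1]$, breaking ties by a fixed rule.

Under $P$, condition on $\Theta=\theta$. Let $x'$ be the nearest grid point and put $d=\|\mathbf f(x)-\mathbf f(x')\|_2$. If $\hat\theta=x$, then $\hat{\mathbf f}-\mathbf f(\theta)$ has a component of at least $d/2-C$ in the direction of $\mathbf f(x)-\mathbf f(x')$. For $d\ge4C$, Hoeffding's inequality bounds the probability of this by $e^{-300d^2}$. By (10),

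$$\Pr(\hat\theta=x\mid\Theta=\theta)\le C(1+|x-\theta|/h)^{-6}.$$

Consequently, with $\xi=\Theta$ under $P$,

$$\Pr(\hat\theta=x)\le Ch,\qquad E[(\xi-x)^2;\ \hat\theta=x]\le Ch^3.\tag{11}$$

For any variable $\xi$ satisfying (11), Chebyshev's inequality gives

$$|\Pr(\xi\le t)-\Pr(\hat\theta\le t)|\le\sum_xCh\min\{1,h^2/(x-t)^2\}\le Ch.\tag{12}$$

**Step 3: the decoder also works for the competitor.** Let $\psi$ be the mean of $\psi_j=2P_j^*-1/2$ over the reference items. The average of $(\psi_j-x)(\psi_{j'}-x)$ over distinct $j,j'$ equals $(\psi-x)^2+O(\delta^2/n)$. The error is at most $h^2$ for large $n$. Under $P$ the corresponding average is $(\theta-x)^2$. By (2), the bounds (11) hold under $P^*$ with $\xi=\psi(\Theta)$.

The law of $\hat\theta$ is the same under both models. By (12), the distribution function of $\psi(\Theta)$ is within $Ch$ of the uniform one. Since $\psi$ is nondecreasing with values in $[0,1]$, we get $|\psi(\theta)-\theta|\le Ch$. So (11) also holds under $P^*$ with $\xi=\Theta$.

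**Step 4: contraction.** By (12), there is $C_1$ such that $\hat\theta$ falls in any subinterval of $[0,1]$ of length $C_1h$ with probability at least $h$. Given $\theta_0$ and a large constant $R$, let

$$\mathcal B=\{\theta_0+Rh\le\hat\theta\le\theta_0+(R+C_1)h\}.$$

If the right endpoint exceeds $1$, then $P_i^*(\theta_0)\le\gamma_i\le P_i(\theta_0)+(R+C_1)h$. Otherwise, (11) gives $E[(\Theta-\theta_0-Rh)^2\mid\mathcal B]\le Ch^2$ under both models. Choose $R$ so that $\Pr(\Theta<\theta_0\mid\mathcal B)\le1/8$.

For $\theta\ge\theta_0$ we have $P_i^*(\theta)\ge P_i^*(\theta_0)$. For $\theta<\theta_0$ we have $P_i^*(\theta)\ge P_i^*(\theta_0)-2\delta-(\theta_0-\theta)$. Since $E[Y_i\mid\mathcal B]$ is the same under both models,

$$P_i^*(\theta_0)-\delta/4-Ch\le E[Y_i\mid\mathcal B]\le P_i(\theta_0)+(R+C)h.$$

With the symmetric argument, this gives $|P_i^*-P_i|\le\delta/4+C_22^{-r_0}\delta$, where $C_2$ does not depend on $r_0$. Choosing $2^{r_0}\ge4C_2$ completes the induction. ∎

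## 4 Discussions

Theorems 1 and 2 locate the boundary between misfit and non-identifiability. At a typical logistic test, a monotone departure larger than $C/(n\log\log n)$ on a fixed compact interval must change the manifest distribution, as long as it stays within the asymptotes. Some departures of size $c/(n\log\log n)$ do not change it at all. Against these, every goodness-of-fit test rejects with the same probability as under the parametric model, whatever the number of examinees.

Slopes are less well determined than curves. In Theorem 1 the slope at $\theta_0$ changes by a fixed amount, while the value changes by $o(1)$. The item information $(P_i')^2/\{P_i(1-P_i)\}$ is therefore not asymptotically identifiable under Conditions 1–3, at any of these parametric tests.

The results have limits. They concern the population distribution, and the constants are not meant as numerical guidance for short tests. A factor $\log\log n$ remains between the two bounds for the normal ogive model. Theorem 2 does not give the sharp rate near the endpoints, or cover competitors that leave the range $[\kappa_j,\gamma_j]$. Finally, the tests in Theorem 3 are mathematical constructions. They show that the barriers in Theorem 1 arise from the form of the standard curves.

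## Appendix

Section A states the lemmas, Section B proves them, and Section C proves the propositions.

### A. Lemmas

Lemmas 1–3 are used for Theorem 1. They refer to the cost (4), and their constants are absolute.

**Lemma 1.** *Fix $j$. For $l\ne j$, let $f_l,g_l$ be analytic and bounded by $R\ge1$ on $|z-z_0|\le\rho$. Put $\mathcal T=\big(\prod_{l\ne j}f_l\big)\partial_jT\big((g_l/f_l)_{l\ne j}\big)$, which is a polynomial in the $f_l$ and $g_l$. Let $\mu$ be a complex measure on $|z-z_0|\le\rho/4$, of total variation at most $M$, that annihilates all polynomials of degree less than $D$. Then*

$$\Big\|T\mapsto\operatorname{Re}\int\mathcal T\,d\mu\Big\|\le Cn^5RM^q2^{-qD/2}.$$

**Lemma 2.** *Let $\ell\le1/n$ be sufficiently small and $D=\lceil\ell^{-2}\rceil$. There are smooth functions $w_{rl}$, for $0\le r\le n$ and $1\le l\le n+1$, compactly supported in $(0,1)$ and of $C^1$ norm at most $\ell^{-13}$, such that:*

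*(i) Functions with different $r$ have disjoint supports, and $w_{rl}=1$ on the support of $w_{rl'}$ when $l<l'$.*

*(ii) For every polynomial $g$ of degree less than $D$, $\int w_{rl}\,g=0$ when $l\le n$, and $\int w_{r,n+1}\,g=g(0)$.*

**Lemma 3 (Exact correction).** *Let $P$ take values in $[0,1]^n$, and let $J\subset(0,1)$ be an interval of sufficiently small length $\rho\le1/n$. Suppose each $P_j$ extends analytically, with modulus at most $2$, to the points within complex distance $2\rho$ of $J$. If $\|\mathcal L\|<\rho/4$, there is a continuously differentiable $v$, vanishing outside $J$, such that $\max_j\|v_j\|_{C^1}\le\rho$ and*

$$\int_0^1\{T(P+v)-T(P)\}\,d\theta=\mathcal L(T)\quad\text{for every multilinear }T.$$

Lemmas 4–7 use the setting and notation of the proof of Theorem 2.

**Lemma 4.** *Every item with parameters in $\Omega$ satisfies $|P_j^*-P_j|\le n^{-0.45}$ on $(0,1)$.*

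**Lemma 5.** *Consider variables $Z_{gb}\in[-2,2]$ in at most $n$ groups of size $m\ge n^{1/4}$, with $S$ and $V$ as in (8). For every real $s$ there are multilinear polynomials $K_s,H_s$ in these variables with $|K_s|+|H_s|\le Ce^{V}$. When $V$ is below an absolute constant,*

$$K_s\asymp(1+|S-s|)^{-6},\qquad|H_s-\mathbf 1\{S>s\}|\le CK_s.$$

**Lemma 6.** *If there is a gauge of resolution $h$, then $|P_i^*-P_i|\le Ch$ on compact intervals. Moreover, for each $\theta_0$ there is a multilinear $K$, using only pool 1 and the items of the array, that satisfies the following under both models. It is negligible off $U$, it lies between $0$ and $C(1+|S-s|)^{-6}$ on $U$, and it is at least $c(1+|S-s|)^{-6}$ when $|\theta-\theta_0|\le w/2$.*

**Lemma 7.** *Let $k=\lfloor\log_2\log n\rfloor$, and let $\theta_0$ range over a compact interval. There are vectors $o_1,\dots,o_J$, not necessarily distinct, with $J\asymp k$, and a set $\Gamma_0\subset\Gamma$ of size $\asymp n^{2/3}$ with $\Gamma_0+o_l\subset\Gamma$, such that the following holds. For each $\zeta\in\Gamma_0$, put $\mathbf Q=(Q_{\zeta+o_1},\dots,Q_{\zeta+o_J})$. There is a multilinear $Z_\zeta$ in $J$ variables such that:*

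*(i) Within supremum distance $n^{-0.4}$ of the curve $\mathbf Q$, we have $|Z_\zeta|\le2$, and the absolute values of its first and second partial derivatives sum to at most $n^{0.03}$.*

*(ii) The derivative of $Z_\zeta(\mathbf Q(\theta))$ at $\theta_0$ is $\asymp k\tilde L_n$.*

### B. Proofs of Lemmas

#### B1. Proof of Lemma 1

By Lagrange interpolation, every polynomial $g$ of degree at most $n$ satisfies

$$g(z)=\sum_{r=0}^n\pi_r(z)\,g(r/n),\qquad|\pi_r(z)|\le\frac{n^n(|z|+1)^n}{r!\,(n-r)!}\le\{2e(|z|+1)\}^n.\tag{13}$$

First consider one pair of complex vectors $(f,g)$ with entries bounded by $2R$. Evaluate $\mathcal T$ at

$$\Big(1+\frac{s\operatorname{Re}(f-1)+t\operatorname{Im}f}{12R},\ \ \frac{s\operatorname{Re}g+t\operatorname{Im}g}{12R}\Big).$$

The result has degree at most $n$ in each of $s$ and $t$. At $(s,t)=(12R,12R\mathrm i)$ it equals $\mathcal T(f,g)$. For $(s,t)\in[0,1]^2$ it equals $\partial_jT(p)$ at a point $p\in[-1,1]^n$, times a positive factor of at most $2^n$. Applying (13) in both variables shows that, for complex $\eta$,

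$$\|T\mapsto\operatorname{Re}\{\eta\,\mathcal T(f,g)\}\|\le(n+1)^2\{(CR)^{2n}|\eta|\}^q\le Cn^2R|\eta|^q.\tag{14}$$

Now write $\mathcal T(z)=\sum_kt_k(z-z_0)^k$. The coefficient $t_k$ is unchanged if each $f_l$ and $g_l$ is replaced by its Taylor polynomial of degree $k$. These polynomials are bounded by $2R$ on $|z-z_0|=\rho/2$, and the resulting $\mathcal T$ has degree at most $nk$. By discrete Fourier inversion on that circle, $t_k$ is a combination of $nk+1$ point values covered by (14), with coefficients of modulus at most $(\rho/2)^{-k}$.

The $k$th moment of $\mu$ about $z_0$ has modulus at most $M(\rho/4)^k$, and it vanishes for $k<D$. The cost is therefore at most

$$Cn^2R\sum_{k\ge D}(nk+1)(M2^{-k})^q\le Cn^3RM^q2^{-qD/2}(1-2^{-q/2})^{-2}\le Cn^5RM^q2^{-qD/2}.\qquad∎$$

#### B2. Proof of Lemma 2

Divide $[0,1]$ into equal intervals $I_{r1}$, for $0\le r\le n$. Put $\gamma=1/\{4(n+1)^2\}$. For $l\le n+1$, obtain $I_{r,l+1}$ from $I_{rl}$ by removing length $\gamma$ at each end.

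Choose smooth functions $\varphi_{rl},\chi_{rl}$ with values in $[0,1]$ and derivatives bounded by $C/\gamma$, supported in the interior of $I_{rl}$. Require that $\varphi_{rl}=1$ and $\chi_{rl}=0$ on $I_{r,l+1}$, and that $\int\chi_{rl}\ge\gamma/2$. Extend them periodically and rescale the period to $1/H$, where $H=8D^2$.

For a polynomial $g$ of degree less than $D$, Markov's inequality on $[0,1]$ gives $\|g'\|_\infty\le2D^2\|g\|_\infty$. Hence $|g|\ge\|g\|_\infty/2$ on an interval that contains a full period, and

$$\int\chi_{rl}\,g^2\ge\frac{\gamma}{8H}\|g\|_\infty^2.$$

Consider a linear functional on these polynomials that is bounded by $\|g\|_\infty$. It can be written as $g\mapsto\int\chi_{rl}\,g_{rl}\,g$ for a polynomial $g_{rl}$ of degree less than $D$. Taking $g=g_{rl}$ shows that $\|g_{rl}\|_\infty\le8H/\gamma$.

For $l\le n$, represent the functional $\int\varphi_{rl}\,g$ in this way and set $w_{rl}=\varphi_{rl}-\chi_{rl}g_{rl}$. For $l=n+1$, represent $g(0)$ and set $w_{rl}=\chi_{rl}g_{rl}$. Properties (i) and (ii) hold by construction. The $C^1$ norms are at most $C(H/\gamma)^2\le C\ell^{-12}\le\ell^{-13}$. ∎

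#### B3. Proof of Lemma 3

Consider first one term $\eta\,\partial_jT(p)$ with $\ell=|\eta|^q<\rho/4$, and any interval $[\theta_1,\theta_1+\ell]\subset J$. Put

$$\xi_r=\ell^{16}(r/n)\{p-P(\theta_1)\},\qquad 0\le r\le n.$$

Applying (13) along this line, at $z=\ell^{-16}$, gives numbers $\tau_r$ that do not depend on $T$ and satisfy

$$\eta\,\partial_jT(p)=\ell\sum_r\tau_r\,\partial_jT(P(\theta_1)+\xi_r),\qquad|\tau_r|\le\ell^{34n-17n-1}\le\ell^{16}.\tag{15}$$

Rescale the functions of Lemma 2 to $[\theta_1,\theta_1+\ell]$. With $\mathbf e_l$ the coordinate vectors, set

$$v=\sum_r\Big(\sum_{l\le n}\xi_{rl}\,w_{rl}\,\mathbf e_l+\tau_r\,w_{r,n+1}\,\mathbf e_j\Big).$$

Each coordinate has $C^1$ norm at most $3\ell^{16-13-1}\le\ell$.

Add the terms of $v$ to $P$ one at a time, in increasing order of $l$. Each term changes one coordinate, in which $T$ is affine. Where a term is nonzero, all earlier profiles with the same $r$ equal $1$. Hence, exactly,

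$$T(P+v)-T(P)=\sum_r\Big\{\sum_{l\le n}\xi_{rl}\,w_{rl}\,\partial_lT(P+\xi_r^{<l})+\tau_r\,w_{r,n+1}\,\partial_jT(P+\xi_r)\Big\},$$

where $\xi_r^{<l}$ retains the first $l-1$ coordinates of $\xi_r$ and is zero elsewhere.

Integrate and subtract (15). The remainder is a sum of $(n+1)^2$ integrals. By Lemma 2(ii), each is taken against a measure of total variation at most $1$ that annihilates polynomials of degree less than $D$. Apply Lemma 1 with $z_0=\theta_1$, $f_l=1$ and $R=3$. Since $n\le1/\ell$, the remainder has cost at most

$$C\ell^{-7}2^{-1/(68\ell)}\le\ell/4.$$

Now represent $\mathcal L$ by terms whose values of $\ell$ sum to less than $\rho/4$. Carry out the construction for each term, on disjoint intervals in the first half of $J$. The effects add, and the functional still to be realized has cost less than $\rho/8$. Treat it in the next quarter of $J$, and continue in this way.

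The $C^1$ norms of all the pieces sum to at most $\rho/2$, so the pieces have a continuously differentiable sum. The costs of the remaining functionals tend to zero. Their values at each $T$ also tend to zero, because $|\eta|\le|\eta|^q$ when $|\eta|\le1$. ∎

#### B4. Proof of Lemma 4

Let $X$ and $\bar Y$ be the mean IRF and mean response of the items in $\Omega$ other than $j$. There are at least $cn$ of them. Put $\delta=n^{-0.48}$. By Hoeffding's inequality, under either model $\bar Y$ is within $\delta$ of its conditional mean, except with negligible probability. We need two facts about $P$.

First, $X(\Theta)$ falls in any subinterval of $[0,1]$ of length $\delta$ with probability at least $e^{-C(\log n)^2}$. Indeed, on the $\lambda$ scale the middle half of the interval has a preimage of length at least $c\delta$, contained in $|\lambda|\le C\log n$.

Second, the discriminations in $\Omega$ differ by a factor of at most $1.001$. For derivatives in $\lambda$ this gives $P_j'\le C(X')^{0.99}$ under either link. Also $\int_{\mathbb R}(X')^{0.8}\le C$. Hölder's inequality yields

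$$|P_j(\theta)-P_j(\theta')|\le C|X(\theta)-X(\theta')|^{0.95}.\tag{16}$$

Suppose $X^*(\theta)>X(\theta)+3\delta$, and consider the probability that $\bar Y>X(\theta)+2\delta$. Up to negligible terms, it is at least $1-\theta$ under $P^*$ and at most $1-\theta-e^{-C(\log n)^2}$ under $P$. This is impossible. By symmetry, $|X^*-X|\le3\delta$ on $(0,1)$.

Fix $\theta$ and put $x=X(\theta)+7\delta$. If $x>1$, then (16) gives $P_j^*(\theta)\le1\le P_j(\theta)+C\delta^{0.95}$. Otherwise the event $\mathcal B=\{|\bar Y-x|\le2\delta\}$ has probability at least $e^{-C(\log n)^2}$. Given $\mathcal B$, under both models $|X(\Theta)-x|\le6\delta$ except with negligible probability, and this inequality forces $\Theta>\theta$. Up to negligible terms,

$$P_j^*(\theta)\le E[Y_j\mid\mathcal B]\le P_j(\theta)+C\delta^{0.95}.$$

The reverse bound is symmetric, and $\delta^{0.95}=n^{-0.456}$. ∎

#### B5. Proof of Lemma 5

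Consider one group $z_1,\dots,z_m$, with mean $\bar z$. Put $y_b=z_b-\bar z$ and $v=\sum_by_b^2$. Let $e_l$ be the elementary symmetric polynomials, and write $(m)_l=m!/(m-l)!\ge(m/e)^l$. Define the multilinear polynomial

$$E(\tau)=\sum_{r=0}^m\frac{(\tau m)^re_r(z)}{(m)_r}=\sum_{l+k\le m}\frac{(\tau m)^le_l(y)}{(m)_l}\,\frac{(\tau m\bar z)^k}{k!}.$$

Since $\sum_by_b=0$, we have $e_1(y)=0$ and $|\prod_b(1+ty_b)|\le e^{|t|^2v/2}$ for complex $t$. Cauchy's estimate with radius $1$ gives $|e_l(y)|\le e^{v/2}$. With radius $\max(1,v^{-1/2})$ it gives $|e_l(y)|\le2ve^{v/2}$ for $l\ge2$.

Let $|\tau|\le1/20$. Inserting the factor $2^{l+k-m}$ shows that the omitted terms, those with $l\le m<l+k$, total at most $2^{1-m}e^{m/5+v/2}$. Therefore

$$|e^{-\tau m\bar z}E(\tau)-1|\le(v+2e^{-m/3})e^{v/2}\le\exp(v+2e^{-m/3})-1.$$

Multiply over the groups and apply Cauchy's estimate in $\tau$. This gives a multilinear polynomial

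$$\mathcal E(\tau)=e^{\tau S}\Big(1+\sum_{l\ge1}R_l\tau^l\Big),\qquad|R_l|\le20^l\big(e^{V+o(1)}-1\big),\tag{17}$$

with real coefficients $R_l$.

For $p\in\{6,8\}$, let $g$ be the probability density proportional to

$$\operatorname{sinc}^p\{x/(40p)\}+\operatorname{sinc}^p\{x/(40p)+\pi/2\},\qquad\operatorname{sinc}x=(\sin x)/x.$$

Then $g(x)\asymp(1+|x|)^{-p}$, and $g(x)=\int\hat g(t)e^{\mathrm itx}dt$ with $\hat g$ supported in $[-1/40,1/40]$. For complex $z$ we have $|g(z)|\le Ce^{|\operatorname{Im}z|/40}(1+|z|)^{-p}$. Cauchy's estimate with radius $40l$ gives $|g^{(l)}(x)|\le C30^{-l}g(x)$.

With $p=6$, define

$$K_s=\operatorname{Re}\int\hat g(t)e^{-\mathrm its}\mathcal E(\mathrm it)\,dt=g(S-s)+\sum_{l\ge1}R_l\,g^{(l)}(S-s).$$

With $p=8$, define

$$H_s=\int_{-\infty}^0g+\operatorname{Re}\int\hat g(t)\frac{e^{-\mathrm its}\mathcal E(\mathrm it)-1}{\mathrm it}\,dt=\int_{-\infty}^{S-s}g+\sum_{l\ge1}R_l\,g^{(l-1)}(S-s).$$

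Both are multilinear. By (17), each series is bounded by $C(e^{V+o(1)}-1)\,g(S-s)$. The claims follow. ∎

#### B6. Proof of Lemma 6

Let $X_1$ be the mean IRF of pool 1. Let $W_0$ be the conditional probability that the mean response of this pool lies in $(X_1(\theta_0-w),X_1(\theta_0+w)]$. Let $W_+$ be the conditional probability that it lies above this interval. Both are multilinear. By Lemma 4 and Hoeffding's inequality, under both models and up to errors $O(e^{-cn^{0.8}})$,

$$W_0=0\text{ off }U,\qquad W_+=0\text{ for }\theta\le\theta_0+w/2,\qquad W_0+W_+=1\text{ for }\theta\ge\theta_0-w/2.\tag{18}$$

These errors remain negligible after multiplication by $e^V\le e^{\sqrt n}$. So $K=W_0K_s$ has the stated properties, and (G2) gives $\int K\le Ch$.

We first compare $X^*$ with $X$. By Lemma 4, $X^*$ crosses the level $x_0$ at a point $\theta_*$ with $|\theta_*-\theta_0|<w/2$. The inequality in (G3) also holds for $P$, by (G2). Wherever it holds, $\mathbf 1\{S>s\}\ne\mathbf 1\{X>x_0\}$ forces $|S-s|\le1$. By Lemma 5 and (18), under both models and up to negligible terms,

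$$|W_++W_0H_s-\mathbf 1\{X>x_0\}|\le CK+C\mathbf 1_N.$$

Apply (2) to $W_++W_0H_s$ and to $K$. This gives $|\theta_*-\theta_0|\le Ch$. Since $\theta_0$ is arbitrary and $X^*$ is nondecreasing, $|X^*-X|\le Ch$ on compact intervals. With (G3), we obtain

$$S^*(\theta)-s\le C-c(\theta_0-\theta)/h\qquad\text{for }\theta\in U\setminus N,\ \theta<\theta_0.\tag{19}$$

Next put $u=P_i^*-P_i$, and suppose $u(\theta_0)\ge0$. The other case is symmetric. Let $M=W_0K_{s+r}$ for a large constant $r$. By (G2), $\int M\asymp h$ and $\int|\theta-\theta_0|\,|M|\le Crh^2$, with constants that do not depend on $r$. By (19) and the bound on $N$,

$$\int_{U\cap\{\theta<\theta_0\}}\Big(1+\frac{\theta_0-\theta}{h}\Big)M^*\,d\theta\le Cr^{-4}h+o(h)\le\frac14\int M,$$

once $r$ is large enough.

To the right of $\theta_0$, we have $P_i^*-P_i(\theta_0)\ge u(\theta_0)$. To the left, within $U$, we have $P_i^*-P_i(\theta_0)\ge-\sup_U|u|-C(\theta_0-\theta)$. Apply (2) to $M$ and to $\{p_i-P_i(\theta_0)\}M$, and divide by $\int M$. This yields

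$$\tfrac34u(\theta_0)-\tfrac14\sup_U|u|\le Ch.$$

Hence $|u(\theta_0)|\le Ch+\frac13\sup_U|u|$, uniformly on compact intervals. Iterate this inequality $\lceil2\log n\rceil$ times. The interval grows by only $O(w\log n)=o(1)$, and we obtain $|u|\le Ch+n^{-2}\le Ch$. ∎

#### B7. Proof of Lemma 7

Write functions in terms of $t=\lambda-\Phi^{-1}(\theta_0)$. Fix a small constant $\varepsilon\le0.001$ and put $D=\lfloor\varepsilon\log n/k^2\rfloor$. Let $\eta$ be the largest multiple of the spacing of $\Gamma$ with $2^k\eta\le\varepsilon$. For $0\le r<k$, define functions $A_r$ and $B_r$ as follows, scaling each to equal $1$ at $t=0$.

- For the logistic link, let $\zeta_r=\zeta+(2^r\eta,0)$, $A_r\propto Q_\zeta(1-Q_{\zeta_r})$, $B_r\propto(1-Q_\zeta)Q_{\zeta_r}$ and $\eta'=\eta$.
- For the normal link, let $\zeta_r=\zeta+(0,2^r\eta)$, $A_r\propto Q_\zeta'$, $B_r\propto Q_{\zeta_r}'$ and $\eta'=a^2\eta$.

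In both cases $B_r=A_rx^{2^r}$, where $x=e^{\eta't}$. By binary expansion, every function $x^l\prod_rA_r$ with $0\le l<2^k$ is a product with one factor from each pair $\{A_r,B_r\}$.

Let $\mathcal A=(\prod_rA_r)^{1/k}$. It is at most $Ce^{-c|t|}$ for the logistic link and at most $Ce^{-ct^2}$ for the normal link. Put $\beta_l=\varepsilon/l$ in the first case and $\beta_l=\varepsilon/\sqrt D$ in the second. With $y=(x-1)/\eta'$, define

$$R_0=\mathcal A\,\{1-\mathcal A'(0)\,y\}\prod_{l=1}^D(1+\mathrm i\beta_ly).$$

We have $|y|\le|t|e^{\eta'|t|}$ and $(D+1)\eta'\to0$. Moreover, $\prod_l(1+\beta_l^2t^2)$ is at most $e^{\pi\varepsilon|t|}$ in the first case, by the product formula for $\sinh$, and at most $e^{\varepsilon^2t^2}$ in the second. For small $\varepsilon$, it follows that $|R_0|\le C$ on $\mathbb R$.

For $|t|\le1$, the first two factors have product $1+O(t^2)$, and $\sum_l\beta_l^2\le2\varepsilon^2$. Thus $|R_0|\le1+C\min(t^2,1)$ on $\mathbb R$. Since $|Q_\zeta(t)-Q_\zeta(0)|\ge c\min(|t|,1)$, a large constant integer $\nu$ makes

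$$R=R_0\,[1-\{Q_\zeta(t)-Q_\zeta(0)\}^2]^\nu$$

satisfy $|R|\le1$. Also $R(0)=1$ and $R'(0)=\mathrm i\sum_l\beta_l$. Therefore $f=\operatorname{Im}(R^k)$ satisfies

$$|f|\le1,\qquad f'(0)=k\sum_l\beta_l\asymp k\tilde L_n.$$

The function $R_0^k$ is $\prod_rA_r$ times a polynomial in $x$ of degree at most $k(D+1)<2^k$. The absolute values of its coefficients sum to at most $(C/\eta')^{k(D+1)}\le e^{k^2(D+1)}\le n^{2\varepsilon}$. Hence $f$ is a multilinear polynomial in the $A_r$, the $B_r$, and $2\nu k$ separate copies of $Q_\zeta$. On any fixed bounded box, the absolute values of its first and second partial derivatives sum to at most $C^kn^{2\varepsilon}\le n^{0.004}$.

For the logistic link, express each $A_r$ and $B_r$ through two variables of its own, using the definitions above. For the normal link, replace each derivative $Q'_{(a,b)}$ by

$$(Q_{(a,b)}-Q_{(a,b+\sigma)})/\sigma,$$

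where $\sigma\asymp n^{-0.01}$ is a multiple of the grid spacing. This changes each $A_r$ and $B_r$ by $O(\sigma)$ in $C^1(\mathbb R)$, so it changes $f$ and $f'$ by $o(1)$.

In both cases we obtain a multilinear $Z_\zeta$ in $\asymp k$ variables that satisfies (ii). Within $n^{-0.4}$ of the curve, its first and second partial derivatives sum in absolute value to at most $Cn^{0.024}$, and $|Z_\zeta|\le1+o(1)$. This proves (i). The offsets do not depend on $\zeta$ and have length at most $\varepsilon+o(1)$. For small $\varepsilon$, a fixed fraction of $\Gamma$ can therefore serve as $\Gamma_0$. ∎

### C. Proofs of Propositions

#### C1. Proof of Proposition 1

Each subsquare of side $n^{-1/3}$ contains a cell of a fixed grid of spacing $n^{-1/3}/3$. There are $O(n^{2/3})$ such cells in $\Omega$, and each has expected count at least $cn^{1/3}$. By the Chernoff bound, the probability that some count is below half its mean is at most $Cn^{2/3}\exp(-cn^{1/3})$. The Borel–Cantelli lemma completes the proof. ∎

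#### C2. Proof of Proposition 2

Suppose the products of $P_2,\dots,P_n$ over all subsets span a space of dimension $r$. In a compact subinterval of $I$, place $r+1$ smooth bumps with disjoint supports, heights $c/r$, and slopes at most $P_1'/2$ in absolute value. Some nonzero linear combination $u$ of the bumps is orthogonal to that space. Scale it so that its largest coefficient has modulus $1$. Replacing $P_1$ by $P_1+u$ gives a competitor at distance $c/r$.

In general $r\le2^{n-1}$. For a logistic test with common discrimination $a$, each product is a polynomial in $e^{a\lambda}$ of degree at most $n-1$, divided by $\prod_{j\ge2}(1+e^{a(\lambda-b_j)})$. In that case $r\le n$. ∎
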